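\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\title{Tight Error Bounds for the Non-uniformly Stable Matching Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kamiyama's non-uniform stability includes super-stability and strong stability in bipartite graphs, and its polytope has a short linear description. We determine, up to constant factors, how much error this description tolerates. Suppose that an instance has $n$ vertices, $m$ edges, and $\tau$ ties, and that a fractional matching $x$ violates each stability inequality by at most $\varepsilon$. First, we show that a non-uniformly stable matching exists if $\varepsilon < 2/(n(16\tau+1))$. Next, we show that $x$ is within $O(n(\tau+1)\varepsilon)$ of the polytope in the maximum norm whenever the polytope is non-empty, and that $x$ is the mean of a random matching that is unstable with probability $O(nm\varepsilon)$. Finally, we construct instances that attain all three bounds up to constant factors, using only ties of size two on one side. In particular, an instance with no super-stable and no strongly stable matching can satisfy every inequality up to $O(n^{-3})$, and this exponent is optimal.
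\end{abstract}

\section{Introduction}

A matching between two groups of agents is stable if no two agents would rather be matched to each other. For strict preferences, such a matching always exists~\cite{GaleS62}. When agents may be indifferent, one has to decide whether an indifferent agent takes part in a deviation. Two of the possible answers lead to super-stability and strong stability~\cite{Irving94}, and for both of them an instance may have no solution.

Kamiyama~\cite{Kamiyama24} lets each edge follow its own choice of these two rules, and calls the resulting notion non-uniform stability. He proved that a fractional matching is a lottery over non-uniformly stable matchings if and only if it satisfies one or two natural inequalities for each edge. This unifies the descriptions of Hu and Garg~\cite{HuG21} for super-stability and of Kunysz~\cite{Kunysz18} for strong stability. In particular, the inequalities are feasible exactly when a non-uniformly stable matching exists.

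We ask how far the hypothesis of this theorem can be weakened. What follows if the inequalities hold only up to an error $\varepsilon$, as they do for the output of an approximate solver? Let $n$, $m$, and $\tau$ be the numbers of vertices, edges, and ties, where a tie is an indifference class with at least two edges. If every edge blocks a random matching with probability less than $1/m$, then some outcome is stable. One might therefore expect the inequalities to tolerate an error of order $1/m$. On the other hand, the general estimate by subdeterminants guarantees only an exponentially small tolerance. We prove that the worst-case tolerance is
\begin{equation*}
\Theta\Big(\frac{1}{n\tau}\Big) \qquad (n \ge 48,\ 9 \le \tau \le n^2),
\end{equation*}
and hence $\Theta(n^{-3})$ if the number of ties is unrestricted.

Our upper bounds use a finer measure $\nu(x)$ of the error of a fractional matching $x$. It is at most $n\varepsilon/2$, and also at most the sum of all violations. In Section~\ref{section:existence}, we prove that a non-uniformly stable matching exists if $(16\tau+1)\nu(x) < 1$. The sizes of the ties play no role. In Section~\ref{section:error}, we prove that $x$ is within $(16\tau+2)\nu(x)$ of the polytope in the maximum norm, provided that the polytope is non-empty. We also prove that $x$ can be implemented by a lottery that is unstable with probability at most $(5m+1)\nu(x)$. The case $\nu(x)=0$ is Kamiyama's theorem, and we use only its easy direction.

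In Section~\ref{section:lower}, we give a construction that attains these three bounds up to constant factors, in terms of both $\nu(x)$ and $\varepsilon$. It works for every assignment of rules to edges, and so it applies to the systems of Hu and Garg and of Kunysz as well. In the construction, many small violations are collected into one delay, and the same delay is then reused $\Theta(\tau)$ times. The lower bound for lotteries survives when the ties are broken. We have not tried to optimize the constants.

\subsection{Related work}

For strict preferences, the linear description is due to Vande Vate~\cite{VandeVate89} and Rothblum~\cite{Rothblum92}. Teo and Sethuraman~\cite{TeoS98} proved it by arranging the edges at each vertex along the unit interval and reading off a matching at a random point. We start from their arrangement. For an inexact solution, the edges at one point need not form a stable matching, and so we replace the point by a short window and solve a smaller instance inside it. Our rounding within ties is close in spirit to the use of Hall's theorem in \cite{HuG21,Kamiyama24}. Kir\'aly and Pap~\cite{KiralyP08} proved that Rothblum's system is totally dual integral, and Barbato and Lancini~\cite{BarbatoL26} proved that its polytope is box-totally dual integral. Feder, Megiddo, and Plotkin~\cite{FederMP00} applied an interior point method to stable matching with strict preferences. Non-uniform stability was extended to matroids in \cite{Kamiyama26}.

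By Hoffman's theorem~\cite{Hoffman52}, the distance to a non-empty polyhedron is at most the violation of its inequalities times a constant that depends on the system. Theorems~\ref{theorem:distance} and \ref{theorem:lower} determine the worst-case order of this constant for the stability inequalities with ties, when the matching constraints are kept exact. We are not aware of an earlier polynomial upper bound, or of a non-trivial lower bound, for this constant or for the reciprocal of the tolerance above, even for super-stability or strong stability alone.

\section{Preliminaries}

For a vector $x$ and a set $W$ of its indices, we write $x(W) := \sum_{i \in W}x(i)$. We also write $[k] := \{1,\dots,k\}$ and $a^+ := \max\{a,0\}$.

\subsection{Setting}

An \emph{instance} consists of a finite simple bipartite graph $G=(V,E)$ with sides $V_1,V_2$ and at least one edge, a partition of $E$ into two possibly empty sets $E_1,E_2$, and a weak order $\succsim_u$ on the edges at each vertex $u$. The strict part of $\succsim_u$ is $\succ_u$, and its indifference relation is $\sim_u$. The notation $e=(v,w)$ always means that $v \in V_1$ and $w \in V_2$. For $F \subseteq E$, the set of edges of $F$ at $u$ is $F(u)$, and $\chi_F$ is the characteristic vector of $F$. For a matching $\mu$, we regard $\mu(u)$ as an edge or as the symbol $\emptyset$, which $u$ ranks strictly below all of $E(u)$. For $e \in E(u)$, put
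\begin{equation*}
E[\succ_u e] := \{f \in E(u) \mid f \succ_u e\}, \qquad
E[\sim_u e] := \{f \in E(u) \mid f \sim_u e\}.
\end{equation*}

A \emph{tie at $u$} is an equivalence class of $\sim_u$ with at least two edges. An edge is \emph{tied} if it lies in a tie at one or both of its ends. Let $n := |V|$ and $m := |E|$, and let $\tau$ be the total number of ties. Each edge lies in at most two ties, and so $\tau \le m$.

\subsection{Non-uniform stability}

Let $\mu$ be a matching. An edge $e \in E_1 \setminus \mu$ \emph{blocks} $\mu$ if $e \succsim_u \mu(u)$ at both ends $u$ of $e$. An edge $e \in E_2 \setminus \mu$ \emph{blocks} $\mu$ if, in addition, one of these two preferences is strict. A matching without blocking edges is \emph{non-uniformly stable}, or simply \emph{stable}. The cases $E_1=E$ and $E_2=E$ are super-stability and strong stability, respectively. Let ${\bf P}$ be the convex hull of the characteristic vectors of the stable matchings.

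A \emph{fractional matching} is a vector $x \in \mathbb{R}_+^E$ with $x(E(u)) \le 1$ for all $u \in V$. Kamiyama~\cite[Theorem~2]{Kamiyama24} proved that ${\bf P}$ is the set of fractional matchings that satisfy the following \emph{stability inequalities}.
\begin{align}
x(e) + \sum_{u \in e}x(E[\succ_u e]) &\ge 1 \qquad (e \in E_1), \label{eq:super}\\
x(E[\sim_{u'} e]) + \sum_{u \in e}x(E[\succ_u e]) &\ge 1 \qquad (e \in E_2,\ u' \in e). \label{eq:strong}
\end{align}
We use only the easy fact that $\chi_\mu$ satisfies them if $\mu$ is stable~\cite[Lemma~7]{Kamiyama24}.

\subsection{Notation}

Let $x$ be a fractional matching. For each edge $e$, let ${\sf viol}_x(e)$ be the least non-negative number whose addition to the left-hand sides makes all stability inequalities of $e$ true. Define
\begin{equation*}
\varepsilon(x) := \max_{e \in E}{\sf viol}_x(e), \qquad
\nu(x) := \max\{{\sf viol}_x(\sigma) \mid \mbox{$\sigma$ is a matching in $G$}\}.
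\end{equation*}
The function $\nu$ is convex, it vanishes on ${\bf P}$, and
\begin{equation} \label{eq:nu}
\nu(x) \le \min\{n\varepsilon(x)/2,\ {\sf viol}_x(E)\}.
\end{equation}

We need three classical facts. For the last two, see \cite[Chapters~17 and 18]{Schrijver03}.
\begin{description}
\item[(F1)] Every instance without ties has a stable matching~\cite{GaleS62}.
\item[(F2)] For every fractional matching $x$, there is a random matching $\mu$ such that $\Pr[e \in \mu]=x(e)$ for all $e \in E$ (Birkhoff). We say that $\mu$ \emph{implements} $x$.
\item[(F3)] For every fractional matching $x$, there is a vector $\pi \in \mathbb{R}_+^V$ such that $\pi(V)=\nu(x)$ and $\pi(v)+\pi(w) \ge {\sf viol}_x(e)$ for all $e=(v,w) \in E$ (Egerv\'ary).
\end{description}
Let ${\sf inst}(x)$ be the minimum of $\Pr[\mbox{$\mu$ is not stable}]$ over all random matchings $\mu$ that implement $x$. If ${\bf P} \neq \emptyset$, let ${\sf dist}(x) := \min_{y \in {\bf P}}\|x-y\|_\infty$.

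\section{Existence}
\label{section:existence}

The goal of this section is to round a fractional matching with a small violation to a stable matching. Fix a fractional matching $x$ and a vector $\pi$ as in (F3). Write $\nu := \nu(x)$ and $X_u := x(E(u))$.

For each edge $e=(v,w)$, define
\begin{align*}
s_v(e) &:= \pi(v) + x(E[\succ_v e]), & t_v(e) &:= s_v(e) + x(E[\sim_v e]),\\
t_w(e) &:= 1-\pi(w) - x(E[\succ_w e]), & s_w(e) &:= t_w(e) - x(E[\sim_w e]),
\end{align*}
and let $I_u(e) := [s_u(e),t_u(e))$ for $u \in e$. Edges between which $u$ is indifferent have the same interval at $u$. A vertex $v \in V_1$ arranges its classes from best to worst, and a vertex $w \in V_2$ from worst to best:
\begin{equation} \label{eq:order}
e \succ_v f \ \Longrightarrow\ t_v(e) \le s_v(f), \qquad
e \succ_w f \ \Longrightarrow\ t_w(f) \le s_w(e).
\end{equation}
In particular, $s_v(e)<s_v(f)$ implies $e \succ_v f$.

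\begin{lemma} \label{lemma:interval}
Every edge $e=(v,w)$ satisfies $s_w(e) \le s_v(e)$ and $t_w(e) \le t_v(e)$. If $e \in E_1$, then also $t_w(e)-s_v(e) \le x(e)$.
\end{lemma}
\begin{proof}
By the choice of $\pi$, we have $t_w(e)-s_v(e) \le 1-\sum_{u \in e}x(E[\succ_u e]) - {\sf viol}_x(e)$. This is at most $x(e)$ if $e \in E_1$. For both types of edges, it is at most $x(E[\sim_u e]) = t_u(e)-s_u(e)$ for each $u \in e$. Taking $u=w$ and $u=v$ gives the first two inequalities.
\end{proof}

We spread $x(e)$ uniformly over each of its two intervals. Let $\varphi_u(e,\theta) := x(e)/(t_u(e)-s_u(e))$ if $\theta \in I_u(e)$, and $\varphi_u(e,\theta):=0$ otherwise. For $e=(v,w)$ and $u \in e$, define
\begin{equation*}
F_u(e,\theta) := \int_{-\infty}^{\theta}\varphi_u(e,\xi)\,d\xi, \qquad
D(e,\theta) := F_w(e,\theta)-F_v(e,\theta).
\end{equation*}
Then $F_u(e,\theta)=0$ for $\theta \le s_u(e)$ and $F_u(e,\theta)=x(e)$ for $\theta \ge t_u(e)$. This is also true if $I_u(e)$ is empty, since then $x(e)=0$.

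Put $\Phi_u(\theta) := \sum_{e \in E(u)}F_u(e,\theta)$. The intervals of the classes at $v \in V_1$ partition $[\pi(v),\pi(v)+X_v)$, and those at $w \in V_2$ partition $[1-\pi(w)-X_w,1-\pi(w))$. The sum $\sum_{e \in E(u)}\varphi_u(e,\cdot)$ is the indicator function of this range. Hence $\Phi_u$ is non-decreasing and $1$-Lipschitz, and for $\theta \in [0,1]$,
\begin{equation} \label{eq:phi}
\begin{split}
\Phi_v(\theta) &\ge \min\{\theta,X_v\}-\pi(v) \ge \theta X_v - \pi(v) \qquad (v \in V_1),\\
\Phi_w(\theta) &\le (\theta-1+X_w)^+ +\pi(w) \le \theta X_w + \pi(w) \qquad (w \in V_2).
\end{split}
\end{equation}
We often use the identity $\sum_{v \in V_1}X_v=\sum_{w \in V_2}X_w$ together with \eqref{eq:phi}.

Exchanging $V_1$ and $V_2$ reflects all intervals by $\theta \mapsto 1-\theta$, and it turns $D(e,\theta)$ into $D(e,1-\theta)$. The words ``by symmetry'' refer to this exchange.

\begin{lemma} \label{lemma:gap}
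For every $\theta \in \mathbb{R}$, we have $D(e,\theta) \ge 0$ for all $e \in E$, and $\sum_{e \in E}D(e,\theta) \le \nu$.
\end{lemma}
\begin{proof}
Let $e=(v,w)$ with $x(e)>0$. For $\lambda \in (0,1]$, the function $F_u(e,\cdot)$ first reaches $\lambda x(e)$ at $(1-\lambda)s_u(e)+\lambda t_u(e)$. By Lemma~\ref{lemma:interval}, this point is no later for $w$ than for $v$. Hence $D(e,\theta) \ge 0$.

The sum equals $\sum_{w \in V_2}\Phi_w(\theta)-\sum_{v \in V_1}\Phi_v(\theta)$. For $\theta \in [0,1]$, it is at most $\pi(V)=\nu$ by \eqref{eq:phi}. It is non-decreasing on $(-\infty,0]$, where every $\Phi_v$ is zero, and non-increasing on $[1,\infty)$, where every $\Phi_w$ is constant.
\end{proof}

For real numbers $\alpha<\beta$, define
\begin{equation*}
H(\alpha,\beta) := \{e=(v,w) \in E \mid s_v(e)<\beta,\ t_w(e)>\alpha\}.
\end{equation*}
By Lemma~\ref{lemma:interval}, an edge $f \in H(\alpha,\beta)$ satisfies $s_u(f)<\beta$ and $t_u(f)>\alpha$ at both ends $u$. Thus \eqref{eq:order} shows that, for $e,f \in E(u)$,
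\begin{equation} \label{eq:same}
[\alpha,\beta) \subseteq I_u(e) \mbox{ and } f \in H(\alpha,\beta) \ \Longrightarrow\ f \sim_u e.
\end{equation}
The next lemma says that a window longer than $\nu$ can be solved on its own. Its proof is in Section~\ref{section:window}.

\begin{lemma} \label{lemma:window}
Let $0 \le \alpha<\beta \le 1$ and $\beta-\alpha>\nu$. Let $\mu \subseteq H(\alpha,\beta)$ be a matching that no edge of $H(\alpha,\beta)$ blocks. Then $\mu$ is stable, and it covers every $v \in V_1$ with $\pi(v)+X_v \ge \beta$.
\end{lemma}

For $e=(v,w)$, define
\begin{equation*}
z_\alpha(e) := \min\{\varphi_v(e,\alpha),\varphi_w(e,\alpha)\}, \qquad
\delta(e) := x(e)-\int_0^1 z_\alpha(e)\,d\alpha.
\end{equation*}
For each $\alpha$, the vector $z_\alpha$ is a fractional matching. The value $z_\alpha(e)$ is zero unless $\alpha$ belongs to $I_v(e) \cap I_w(e)=[s_v(e),t_w(e))$, which is a subset of $[0,1]$. Therefore
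\begin{equation} \label{eq:delta}
\delta(e)=\int_{\mathbb{R}}(\varphi_u(e,\alpha)-z_\alpha(e))\,d\alpha \qquad (u \in e).
\end{equation}

\begin{lemma} \label{lemma:delta}
Every edge $e=(v,w)$ satisfies $\delta(e) \le \max\{D(e,s_v(e)),D(e,t_w(e))\} \le \nu$.
\end{lemma}
\begin{proof}
If $t_w(e) \le s_v(e)$, then $D(e,s_v(e))=x(e)=\delta(e)$. Otherwise, the function $\varphi_w(e,\cdot)-\varphi_v(e,\cdot)$ is non-negative before $s_v(e)$, constant on $[s_v(e),t_w(e))$, and non-positive afterwards. The integral of its positive part is thus $D(e,s_v(e))$ or $D(e,t_w(e))$. By \eqref{eq:delta}, this integral is $\delta(e)$. The last inequality follows from Lemma~\ref{lemma:gap}.
\end{proof}

Algorithm~\ref{alg:round} is our rounding procedure. We write $H_\alpha := H(\alpha,\alpha+\ell)$. Step~2 is possible by (F2), because $z_\alpha(e)>0$ implies $e \in H_\alpha$. Step~3 is possible by (F1). Both $z_\alpha$ and $H_\alpha$ are piecewise constant in $\alpha$, and we make the same choices on each piece.

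\begin{algorithm}[ht]
\KwIn{a number $\ell>\nu$ and a set $T \subseteq E$ that contains all tied edges}
Choose $\alpha \in [0,1]$ uniformly at random.\\
Choose a random matching $\mu_1 \subseteq T \cap H_\alpha$ with $\Pr[e \in \mu_1 \mid \alpha]=z_\alpha(e)$ for all $e \in T$.\\
Let $\mu_2$ be a stable matching of the instance restricted to $H_\alpha \setminus T$.\\
Output $\mu := \mu_1 \cup \mu_2$.
\caption{Rounding in a random window}
\label{alg:round}
\end{algorithm}

Call $\alpha$ \emph{clean} if every $e=(v,w) \in T \cap H_\alpha$ satisfies $s_v(e) \le \alpha$ and $t_w(e) \ge \alpha+\ell$. By Lemma~\ref{lemma:interval}, both intervals of such an edge then contain $[\alpha,\alpha+\ell)$. The algorithm \emph{succeeds} if the following three conditions hold, and it \emph{fails} otherwise.
\begin{description}
\item[(R1)] $\alpha+\ell \le 1$.
\item[(R2)] $\alpha$ is clean.
\item[(R3)] $\mu_1$ covers both ends of every edge of $T \cap H_\alpha$, and $T \cap H_\alpha \cap E_1 \subseteq \mu_1$.
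\end{description}

\begin{lemma} \label{lemma:success}
If Algorithm~\ref{alg:round} succeeds, then $\mu$ is a stable matching, and it covers every $v \in V_1$ with $\pi(v)+X_v \ge \alpha+\ell$.
\end{lemma}
\begin{proof}
Let $u$ be an end of an edge $e \in T \cap H_\alpha$. By (R2) and \eqref{eq:same}, every $f \in H_\alpha(u)$ satisfies $f \sim_u e$. Thus $f=e$ or $f$ is tied, and in both cases $f \in T$. Hence $T \cap H_\alpha$ and $H_\alpha \setminus T$ have no common vertex, and $\mu$ is a matching. By the choice of $\mu_2$, no edge of $H_\alpha \setminus T$ blocks $\mu$.

Let $e \in (T \cap H_\alpha) \setminus \mu$. By (R3), we have $e \in E_2$, and both ends of $e$ are covered. Both ends are indifferent between $e$ and their edge in $\mu$, and so $e$ does not block $\mu$. Now Lemma~\ref{lemma:window} applies.
\end{proof}

\begin{lemma} \label{lemma:failure}
Algorithm~\ref{alg:round} fails with probability at most $\ell+\Pr[\mbox{$\alpha$ is not clean}]+3\delta(T)$.
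\end{lemma}
\begin{proof}
Condition (R1) is violated with probability at most $\ell$. It remains to bound the probability that $\alpha$ is clean and (R3) is violated.

Fix a clean $\alpha$, and let $u$ be an end of an edge $e \in T \cap H_\alpha$. Since $\alpha \in I_u(e)$ and $E[\sim_u e] \subseteq T$, we have $\sum_{f \in T(u)}\varphi_u(f,\alpha)=1$. So $\mu_1$ misses $u$ with conditional probability
\begin{equation*}
\sum_{f \in T(u)}(\varphi_u(f,\alpha)-z_\alpha(f)).
\end{equation*}
This expression is non-negative for all $u$ and $\alpha$. Summing it over $u \in V$ and integrating over $\alpha$, we see from \eqref{eq:delta} that the first part of (R3) contributes at most $2\delta(T)$.

Next, let $e=(v,w) \in T \cap E_1$. If $\alpha$ is clean and $e \in H_\alpha$, then $\alpha \in K := [s_v(e),t_w(e))$. The length of $K$ is at most $x(e)$ by Lemma~\ref{lemma:interval}. Hence the probability that $\alpha$ is clean and $e \in H_\alpha \setminus \mu_1$ is at most $\int_K(1-z_\alpha(e))\,d\alpha \le \delta(e)$. So the second part of (R3) contributes at most $\delta(T)$.
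\end{proof}

The last ingredient shows that a tie of any size costs only $O(\ell)$. Its proof is in Section~\ref{section:ties}.

\begin{lemma} \label{lemma:ties}
If $T$ is the set of tied edges, then Algorithm~\ref{alg:round} fails with probability at most $(16\tau+1)\ell$.
\end{lemma}

\begin{theorem} \label{theorem:existence}
If some fractional matching $x$ satisfies $(16\tau+1)\nu(x)<1$, then a non-uniformly stable matching exists. In particular, one exists if $\varepsilon(x)<2/(n(16\tau+1))$.
\end{theorem}
\begin{proof}
Choose $\ell>\nu(x)$ with $(16\tau+1)\ell<1$, and apply Lemmas~\ref{lemma:success} and \ref{lemma:ties}. The second statement follows from \eqref{eq:nu}.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:window}}
\label{section:window}

Write $H := H(\alpha,\beta)$. Suppose that $\mu$ misses a vertex $v_0 \in V_1$ with $\pi(v_0)+X_{v_0} \ge \beta$. We give each vertex $u$ a point $\theta_u \in [\alpha,\beta]$. For $e=(v,w) \in \mu$, put $\theta_v=\theta_w := \max\{\alpha,s_v(e)\}$. Put $\theta_{v_0} := \beta$, and put $\theta_u := \alpha$ for all other vertices.

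\begin{claim} \label{claim:edge}
Every edge $f=(v,w)$ satisfies $F_v(f,\theta_v) \le F_w(f,\theta_w)$.
\end{claim}
\begin{proof}
If $\theta_v \le \theta_w$, the claim follows from Lemma~\ref{lemma:gap}. If $\theta_v \le s_v(f)$, the left-hand side is zero. If $t_w(f) \le \theta_w$, the right-hand side is $x(f)$. We show that one of these cases must occur.

Otherwise, we have $\theta_v>\theta_w \ge \alpha$, $s_v(f)<\theta_v \le \beta$, and $t_w(f)>\theta_w \ge \alpha$. In particular, $f \in H$. Since $\theta_v>\alpha$, either $v=v_0$ or $\theta_v=s_v(\mu(v))$. In both cases, $f \succ_v \mu(v)$. As $f$ does not block $\mu$, there is an edge $g=(v',w) \in \mu$ with $g \succ_w f$. Then \eqref{eq:order} and Lemma~\ref{lemma:interval} give $t_w(f) \le s_w(g) \le s_{v'}(g) \le \theta_w$, contrary to our assumption.
\end{proof}

Summing Claim~\ref{claim:edge} over all edges, we obtain
\begin{equation} \label{eq:sum}
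\sum_{v \in V_1}\Phi_v(\theta_v) \le \sum_{w \in V_2}\Phi_w(\theta_w).
\end{equation}
For $w \in V_2$, the Lipschitz property and \eqref{eq:phi} give
\begin{equation*}
\Phi_w(\theta_w) \le \alpha X_w+\pi(w)+(\theta_w-\alpha).
\end{equation*}
For $v \in V_1$, we have
\begin{equation*}
\Phi_v(\theta_v) \ge \alpha X_v-\pi(v)+(\theta_v-\alpha).
\end{equation*}
Indeed, this is \eqref{eq:phi} if $\theta_v=\alpha$. If $\theta_v>\alpha$, then $\theta_v \le \pi(v)+X_v$. So $\Phi_v(\theta_v) \ge \theta_v-\pi(v)$, which suffices because $\alpha X_v \le \alpha$.

Substitute these bounds into \eqref{eq:sum}. The terms $\alpha X_u$ cancel, and so do the terms $\theta_u-\alpha$ of the two ends of each edge of $\mu$. What remains is $\beta-\alpha \le \pi(V)=\nu$, a contradiction. Hence $\mu$ covers every $v \in V_1$ with $\pi(v)+X_v \ge \beta$.

Finally, let $f=(v,w) \notin H$. Suppose that $s_v(f) \ge \beta$. Then $\pi(v)+X_v \ge \beta$, and so $v$ is covered. Since $\mu \subseteq H$, we have $s_v(\mu(v))<\beta \le s_v(f)$, and thus $\mu(v) \succ_v f$. By symmetry, $t_w(f) \le \alpha$ implies $\mu(w) \succ_w f$. So $f$ does not block $\mu$, and $\mu$ is stable. \qed

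\subsection{Proof of Lemma~\ref{lemma:ties}}
\label{section:ties}

Call a tied edge \emph{one-sided} if it lies in a tie at only one of its ends. A one-sided edge $e$ in a tie $C$ is \emph{light} if $x(e) \le x(C)/2$, and \emph{heavy} otherwise. A tie contains at most one heavy edge.

\begin{claim} \label{claim:light}
The light edges of a tie have total $x$-value at most $2\nu$.
\end{claim}
\begin{proof}
By symmetry, let $C$ be a tie at $v \in V_1$. Let $[s,t)$ be its interval, and put $\theta := (s+t)/2$. A one-sided edge $e=(v,w) \in C$ satisfies
\begin{equation} \label{eq:onesided}
t_w(e)=s_w(e)+x(e) \le s+x(e)
\end{equation}
by Lemma~\ref{lemma:interval}. If $e$ is light, then $t_w(e) \le \theta$. Hence $F_w(e,\theta)=x(e)$, whereas $F_v(e,\theta)=x(e)/2$. Thus $x(e)=2D(e,\theta)$, and the claim follows from Lemma~\ref{lemma:gap}.
\end{proof}

\begin{claim} \label{claim:delta}
$\delta(T) \le 4\tau\nu$.
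\end{claim}
\begin{proof}
In each tie, the light edges contribute at most $2\nu$, since $\delta(e) \le x(e)$. The heavy edge contributes at most $\nu$ by Lemma~\ref{lemma:delta}.

Every remaining edge $e=(v,w) \in T$ lies in a tie at both ends, and $\delta(e) \le D(e,s_v(e))+D(e,t_w(e))$. Charge the first term to the tie at $v$ and the second to the tie at $w$. All terms charged to one tie are evaluated at the same point. By Lemma~\ref{lemma:gap}, their sum is at most $\nu$.
\end{proof}

\begin{claim} \label{claim:clean}
$\Pr[\mbox{$\alpha$ is not clean}] \le 4\tau\ell$.
\end{claim}
\begin{proof}
If $\alpha$ is not clean, then some $e=(v,w) \in T \cap H_\alpha$ satisfies $s_v(e)>\alpha$ or $t_w(e)<\alpha+\ell$. In the first case, assign $\alpha$ to the tie of $e$ at $v$ if there is one, and otherwise to its tie at $w$. In the second case, do the same with $v$ and $w$ exchanged. We show that the values assigned to one tie have measure at most $4\ell$.

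By symmetry, consider a tie at $v \in V_1$ with interval $[s,t)$. Let $\alpha$ be assigned to it because of $e=(v,w)$. Since $e \in H_\alpha$, we have $s-\ell<\alpha<t_w(e)$. In the first case, $\alpha<s$. In the second case, $e$ is one-sided. If it is light, then $\alpha<s+2\nu$ by \eqref{eq:onesided} and Claim~\ref{claim:light}. If it is the unique heavy edge, then $\alpha \in (t_w(e)-\ell,t_w(e))$. So the measure is at most $(\ell+2\nu)+\ell \le 4\ell$.
\end{proof}

By Lemma~\ref{lemma:failure} and Claims~\ref{claim:delta} and \ref{claim:clean}, the failure probability is at most $\ell+4\tau\ell+12\tau\nu \le (16\tau+1)\ell$. \qed

\section{Error Bounds}
\label{section:error}

We now compare a fractional matching with the stable matchings in three ways: edge by edge, vertex by vertex, and as a lottery. We keep the notation of Section~\ref{section:existence}.

\begin{theorem} \label{theorem:distance}
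If ${\bf P} \neq \emptyset$, then every fractional matching $x$ satisfies ${\sf dist}(x) \le (16\tau+2)\nu(x)$.
\end{theorem}
\begin{proof}
Let $\ell>\nu$, and run Algorithm~\ref{alg:round} with the set $T$ of tied edges. Let $\rho \le (16\tau+1)\ell$ be its failure probability. Let $y'(e)$ be the probability that it succeeds and $e \in \mu$. We show that
\begin{equation} \label{eq:marginal}
x(e)-\ell-\rho \le y'(e) \le x(e)+\ell \qquad (e \in E).
\end{equation}
If $e \in T$, then $\Pr[e \in \mu]=x(e)-\delta(e)$, and \eqref{eq:marginal} follows from $0 \le \delta(e) \le \nu$.

Let $e=(v,w) \notin T$, so that $t_v(e)-s_v(e)=x(e)$. If $e \in \mu$, then $e \in H_\alpha$, and hence $s_v(e)-\ell<\alpha<t_v(e)$. This gives the upper bound. The interval $[s_v(e),t_v(e)-\ell]$ has length $(x(e)-\ell)^+$, and it lies in $[0,1]$ because $t_v(e) \le 1+\pi(v)<1+\ell$. Suppose that $\alpha$ is in this interval and the algorithm succeeds. By Lemma~\ref{lemma:success}, $\mu$ covers $v$. By \eqref{eq:same}, $\mu(v) \sim_v e$, and so $\mu(v)=e$. This gives the lower bound.

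On failure, replace the output by a fixed stable matching. The mean $y$ of the result belongs to ${\bf P}$, and $y'(e) \le y(e) \le y'(e)+\rho$. Hence ${\sf dist}(x) \le \ell+\rho \le (16\tau+2)\ell$. Now let $\ell$ tend to $\nu$.
\end{proof}

All stable matchings cover the same vertices~\cite[Theorem~3]{Kamiyama24}. The error bound for this statement does not depend on the ties.

\begin{theorem} \label{theorem:cover}
For every non-uniformly stable matching $\sigma$ and every fractional matching $y$,
\begin{equation*}
\sum_{u \in V}\big|y(E(u))-\chi_\sigma(E(u))\big| \le 2\nu(y).
\end{equation*}
\end{theorem}
\begin{proof}
Put $x := (y+\chi_\sigma)/2$ and $M_u := \min\{X_u,1-X_u\}$. By convexity, $\nu(x) \le \nu(y)/2$. Since $\chi_\sigma(E(u)) \in \{0,1\}$, the term of $u$ in the theorem equals $2M_u$. At $\theta=1/2$, the first inequalities in \eqref{eq:phi} read
\begin{equation*}
\Phi_v(1/2) \ge \frac{X_v+M_v}{2}-\pi(v), \qquad
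\Phi_w(1/2) \le \frac{X_w-M_w}{2}+\pi(w).
\end{equation*}
Lemma~\ref{lemma:gap} gives $\sum_{v \in V_1}\Phi_v(1/2) \le \sum_{w \in V_2}\Phi_w(1/2)$. Therefore $\sum_{u \in V}M_u \le 2\nu(x) \le \nu(y)$.
\end{proof}

Equality holds in Theorem~\ref{theorem:cover} when $G$ is a single edge.

\begin{theorem} \label{theorem:lottery}
Every fractional matching $x$ satisfies ${\sf inst}(x) \le (5m+1)\nu(x)$.
\end{theorem}
\begin{proof}
We may assume that $(5m+1)\nu<1$. Let $\ell>\nu$ satisfy $\kappa := (5m+1)\ell<1$, and run Algorithm~\ref{alg:round} with $T=E$. A value $\alpha$ that is not clean lies in $(s_v(e)-\ell,s_v(e))$ or $(t_w(e)-\ell,t_w(e))$ for some edge $e=(v,w)$. By Lemmas~\ref{lemma:delta} and \ref{lemma:failure}, the failure probability is at most $\ell+2m\ell+3m\nu \le \kappa$.

Let $y \in {\bf P}$ be the mean of $\chi_\mu$ conditioned on success. Since $\Pr[e \in \mu] \le x(e)$ for all $e$, the vector $x' := (x-(1-\kappa)y)/\kappa$ is non-negative. By Theorem~\ref{theorem:cover}, all stable matchings cover the same set $U$, and $X_u \le 2\nu \le \kappa$ for $u \notin U$. For $u \in U$, we have $y(E(u))=1$. In both cases, $x'(E(u)) \le 1$. Thus $x=(1-\kappa)y+\kappa x'$ with a fractional matching $x'$. By (F2), ${\sf inst}(x) \le \kappa$. Now let $\ell$ tend to $\nu$.
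\end{proof}

\section{Lower Bounds}
\label{section:lower}

This section shows that Theorems~\ref{theorem:existence}, \ref{theorem:distance}, and \ref{theorem:lottery} can be improved by constant factors at most. Fix integers $k \ge 2$ and $b \ge 1$, and put
\begin{equation*}
L := k^2, \qquad L_h := h(k+1)+1, \qquad h(j) := \lfloor j/(k+1) \rfloor.
\end{equation*}
Then $L_0=1$ and $L_{k-1}=L$. For $0 \le j \le L-2$, we have $0 \le h(j) \le k-2$.

Our graph has three identical \emph{layers}, which are distinguished by a superscript $\gamma \in [3]$. We omit the superscript in statements that hold in each layer. A layer has the following vertices.
\begin{itemize}
\item In $V_1$: $p_1,\dots,p_b$, \ $r_0,\dots,r_{k-1}$, \ and $c_0,\dots,c_{k-1}$.
\item In $V_2$: $q_1,\dots,q_b$, \ $a_1,\dots,a_{k-1}$, \ and $d_0,\dots,d_k$.
\end{itemize}
Subscripts of $c$ are taken modulo $k$, and subscripts of $d$ modulo $k+1$. Table~\ref{table:edges} lists the edges of a layer. Each edge has a \emph{slot} at each end, which is a closed subinterval of $[0,L]$, possibly a point. The two slots of an edge have the same length.

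\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Edge & Range & Slot at the end in $V_1$ & Slot at the end in $V_2$\\
\hline
$(p_i,q_i)$ & $i \in [b]$ & $[0,L-\frac1b]$ & $[\frac1b,L]$\\
$(r_0,q_i)$ & $i \in [b]$ & $[\frac{i-1}{b},\frac ib]$ & $[0,\frac1b]$\\
$(p_i,d_0)$ & $i \in [b]$ & $[L-\frac1b,L]$ & $[L-1+\frac{i-1}{b},L-1+\frac ib]$\\
$(r_h,a_h)$ & $h \in [k-1]$ & $[0,L_h]$ & the same\\
$(r_{h-1},a_h)$ & $h \in [k-1]$ & $[L_h,L]$ & the same\\
$g_j := (r_{h(j)},d_j)$ & $0 \le j \le L-2$ & $[j+1,j+2]$ & $[j,j+1]$\\
$f_j := (c_j,d_j)$ & $-k \le j \le L-2$ & $[j+1,j+k+1] \cap [0,L]$ & the same\\
\hline
\end{tabular}
\caption{The edges of one layer.}
\label{table:edges}
\end{table}

The layers are joined by the \emph{cross edges}
\begin{equation*}
(r_{h(j)}^{\gamma},d_j^{\gamma'}) \qquad (0 \le j \le L-2,\ \gamma \neq \gamma'),
\end{equation*}
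whose slots are the point $j+1$ at both ends. This is the graph of the instance $\mathcal{I}$. The graph of the instance $\mathcal{I}^+$ has one more edge $(r_{k-1},d_0)$ in each layer, whose slots are the point $L$. Both graphs are simple. Indeed, $h(j)$ and $j \bmod (k+1)$ determine $j$. The edges $f_j$ are distinct by the Chinese remainder theorem, since there are only $k^2+k-1<k(k+1)$ consecutive subscripts.

A vertex in $V_1$ prefers edges whose slots have smaller midpoints, and a vertex in $V_2$ prefers larger midpoints. By Lemma~\ref{lemma:tiling} below, equal midpoints at a vertex occur only for two cross edges with the same $j$. A vertex in $V_2$ is indifferent between these two edges. A vertex in $V_1$ prefers the one that leads to the layer with the smaller number. The partition $(E_1,E_2)$ is arbitrary. Let $\mathcal{I}^*$ be any instance obtained from $\mathcal{I}^+$ by breaking all ties.

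The first two rows of the table turn $b$ shifts of size $1/b$ into a delay of one unit for $r_0$. Every edge $g_j$ carries the same delay, at no further cost. This gives $g_j$ a slot of length one, although the ties exclude it from every stable matching.

\begin{lemma} \label{lemma:tiling}
At every vertex, the slots of positive length cover $[0,L]$ and have disjoint interiors. No slot of length zero lies in the interior of another slot at that vertex.
\end{lemma}
\begin{proof}
This is immediate for $p_i$, $q_i$, $a_h$, and $r_{k-1}$.

At $r_h$ with $h \le k-2$, the interval $[0,L_h]$ is filled by the edges $(r_0,q_i)$ if $h=0$, and by $(r_h,a_h)$ otherwise. The $k+1$ edges $g_j$ with $h(j)=h$ fill $[L_h,L_{h+1}]$, and $(r_h,a_{h+1})$ fills the rest.

At $c_j$, the slot of $f_{j+k}$ starts where that of $f_j$ ends. The first subscript is at most $-1$ and the last is at least $L-k-1$, and so the slots cover $[0,L]$.

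At $d_i$ with $1 \le i \le k$, the edge $f_{i-k-1}$ fills $[0,i]$. For $0 \le i \le k$, the slots of $g_i,f_i,g_{i+k+1},f_{i+k+1},\dots$ follow one another from $i$ to $\min\{i+L-1,L\}$. This leaves only $[L-1,L]$ at $d_0$, which is filled by the edges $(p_1,d_0),\dots,(p_b,d_0)$.

Finally, the slot of a cross edge is a point $j+1<L$, which is an endpoint of the slot of $g_j$ at the same vertex. Apart from these, a vertex has at most one slot of length zero, namely the point $L$.
\end{proof}

Define $x(e)$ as the length of the slots of $e$ divided by $L$. By Lemma~\ref{lemma:tiling}, $x$ is a fractional matching.

\begin{lemma} \label{lemma:violation}
In each of $\mathcal{I}$, $\mathcal{I}^+$, and $\mathcal{I}^*$, we have ${\sf viol}_x(e)=1/(bL)$ for the $3b$ edges $e=(p_i,q_i)$, and ${\sf viol}_x(e)=0$ for all other edges.
\end{lemma}
\begin{proof}
Let the slots of $e=(v,w)$ start at $\xi_v$ and $\xi_w$. Since $v$ has no ties, the strongest stability inequality of $e$ has the form \eqref{eq:super}, whichever of $E_1$ and $E_2$ contains $e$. By Lemma~\ref{lemma:tiling}, $x(E[\succ_v e])=\xi_v/L$ and $x(e)+x(E[\succ_w e])=1-\xi_w/L$. Hence ${\sf viol}_x(e)=(\xi_w-\xi_v)^+/L$. We have $\xi_w-\xi_v=1/b$ in the first row of Table~\ref{table:edges}, and $\xi_w \le \xi_v$ for every other edge.
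\end{proof}

\begin{lemma} \label{lemma:chain}
Let $\mu$ be a stable matching of $\mathcal{I}$ or $\mathcal{I}^+$, or a stable matching of $\mathcal{I}^*$ without cross edges. Then $\mu$ contains all edges $(p_i,q_i)$ and $(r_{h-1},a_h)$. In the case of $\mathcal{I}$ and $\mathcal{I}^+$, it also covers all vertices $d_j$.
\end{lemma}
\begin{proof}
The edge $(p_i,q_i)$ is the unique first choice of both ends, and so it belongs to $\mu$.

For $0 \le j \le L-2$, let $B_j$ be the set of the nine edges between the vertices $r^\gamma := r_{h(j)}^\gamma$ and $d^{\gamma} := d_j^{\gamma}$ ($\gamma \in [3]$). The three edges of $B_j$ at $r^\gamma$ are consecutive in its list, in the following order.
\begin{equation*}
r^1 \colon\ d^2,d^3,d^1, \qquad r^2 \colon\ d^1,d^3,d^2, \qquad r^3 \colon\ d^1,d^2,d^3.
\end{equation*}
Each $d^\gamma$ strictly prefers its two cross edges in $B_j$ to $g_j^\gamma$. Say that $B_j$ is \emph{reached} if no $r^\gamma$ is matched by an edge that precedes $B_j$ in its list.

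\begin{claim} \label{claim:block}
If $B_j$ is reached, then $\mu \cap B_j=\emptyset$. In the case of $\mathcal{I}$ and $\mathcal{I}^+$, the matching $\mu$ then covers $d^1,d^2,d^3$.
\end{claim}
\begin{proof}
First, consider $\mathcal{I}$ and $\mathcal{I}^+$. We use the deletion rule for ties from Irving's algorithm~\cite{Irving94}. Suppose that the two cross edges of $B_j$ at $d^\gamma$ both satisfy $e \succsim_v \mu(v)$ at their ends $v \in V_1$. One of them is not in $\mu$, and its end in $V_1$ prefers it strictly. Since it does not block $\mu$, the vertex $d^\gamma$ is matched by an edge strictly better than all of $B_j(d^\gamma)$.

This rule applies to $d^1$, which comes first for $r^2$ and $r^3$. So $\mu$ avoids $B_j(d^1)$. The rule then applies to $d^2$, through $r^1$ and $r^3$. After that, it applies to $d^3$, through $r^1$ and $r^2$.

Next, consider $\mathcal{I}^*$. Suppose that $g_j^\gamma \in \mu$, and let $\gamma' \neq \gamma$. Since $B_j$ is reached and $\mu$ has no cross edges, both ends of $(r^{\gamma'},d^\gamma)$ strictly prefer this edge. So it blocks $\mu$, a contradiction.
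\end{proof}

We show by induction that every $B_j$ is reached. The set $B_0$ is reached because $\mu$ contains no edge $(r_0,q_i)$. Suppose that $B_j$ is reached, and put $h := h(j)$. If $h(j+1)=h$, then $B_{j+1}$ is reached by Claim~\ref{claim:block}. Otherwise, the claim leaves only the edge $(r_h,a_{h+1})$ for $r_h$. This edge is the unique first choice of $a_{h+1}$, and so stability forces it into $\mu$. Hence $(r_{h+1},a_{h+1}) \notin \mu$, and $B_{j+1}$ is reached if $j<L-2$. The second case occurs once for each $h=0,\dots,k-2$, and $j$ takes every value modulo $k+1$. The lemma follows.
\end{proof}

\begin{theorem} \label{theorem:lower}
Let $k \ge 2$ and $b \ge 1$ be integers. The instances $\mathcal{I}$ and $\mathcal{I}^+$ have $6b+12k$ vertices, at most $9b+15k^2$ edges, and $3(k^2-1)$ ties. All ties have size two and are at vertices of $V_2$. The following statements hold for every partition $(E_1,E_2)$.
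\begin{description}
\item[(L1)] The instance $\mathcal{I}$ has no non-uniformly stable matching, but it has a fractional matching $x$ with $\varepsilon(x)=1/(bk^2)$ and $\nu(x)=3/k^2$.
\item[(L2)] The instance $\mathcal{I}^+$ has a non-uniformly stable matching. For every $\lambda \in [0,1]$, it has a fractional matching $x_\lambda$ with
\begin{equation*}
\varepsilon(x_\lambda)=\frac{\lambda}{bk^2}, \qquad \nu(x_\lambda)=\frac{3\lambda}{k^2}, \qquad
{\sf dist}(x_\lambda) \ge \lambda, \qquad {\sf inst}(x_\lambda) \ge \lambda.
\end{equation*}
\item[(L3)] In the instance $\mathcal{I}^*$, which has no ties, $\varepsilon(x_\lambda)$ and $\nu(x_\lambda)$ have the same values, and still ${\sf inst}(x_\lambda) \ge \lambda$.
\end{description}
\end{theorem}
\begin{proof}
A layer has $2b+4k$ vertices and $3b+2k^2+3k-4$ edges in Table~\ref{table:edges}. There are $6(k^2-1)$ cross edges, and they form the ties in pairs. So $\mathcal{I}^+$ has $9b+12k^2+9k-15 \le 9b+15k^2$ edges.

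{\bf (L1)} The values of $\varepsilon(x)$ and $\nu(x)$ follow from Lemma~\ref{lemma:violation}, since the edges $(p_i,q_i)$ form a matching. Suppose that $\mathcal{I}$ has a stable matching. By Lemma~\ref{lemma:chain}, it covers all $3(k+1)$ vertices $d_j$, and it matches all vertices $p_i$ and $r_0,\dots,r_{k-2}$ elsewhere. The only other neighbors of the vertices $d_j$ are the $3k$ vertices $c_j$, which is too few.

{\bf (L2)} In $\mathcal{I}^+$, every vertex of $V_2$ has a unique first choice. These edges are $(p_i,q_i)$, $(r_{h-1},a_h)$, $(r_{k-1},d_0)$, and $f_j$ for $L-k-1 \le j \le L-2$. The last $k$ subscripts are distinct modulo $k$, and so the first choices form a matching $\sigma$. It is stable, since every other edge is strictly worse for its end in $V_2$.

Put $x_\lambda := (1-\lambda)\chi_\sigma+\lambda x$. The vector $\chi_\sigma$ satisfies all stability inequalities, and it satisfies those of $(p_i,q_i)$ with equality. Hence ${\sf viol}_{x_\lambda}=\lambda \cdot {\sf viol}_x$, which gives $\varepsilon(x_\lambda)$ and $\nu(x_\lambda)$. The edge $e^* := (r_{k-1}^1,a_{k-1}^1)$ has the slot $[0,L]$ and is not in $\sigma$, and so $x_\lambda(e^*)=\lambda$. By Lemma~\ref{lemma:chain}, no stable matching contains $e^*$. Both lower bounds follow.

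{\bf (L3)} The vector $x_\lambda$ is zero on all cross edges, and so breaking the ties changes no violation. A random matching that implements $x_\lambda$ almost surely has no cross edges, and it contains $e^*$ with probability $\lambda$. By Lemma~\ref{lemma:chain}, it is not stable in this event.
\end{proof}

If $k \le b \le k^2$, then $n \le 18b$, $m \le 24k^2$, and $\tau<3k^2$. In this range, (L2) gives
\begin{equation*}
{\sf dist}(x_\lambda) \ge \max\Big\{\frac{\tau\,\nu(x_\lambda)}{9},\ \frac{n\tau\,\varepsilon(x_\lambda)}{54}\Big\}, \qquad
{\sf inst}(x_\lambda) \ge \max\Big\{\frac{m\,\nu(x_\lambda)}{72},\ \frac{nm\,\varepsilon(x_\lambda)}{432}\Big\}.
\end{equation*}
These bounds match Theorems~\ref{theorem:distance} and \ref{theorem:lottery}, combined with \eqref{eq:nu}, for arbitrarily small violations and for all densities from $m=\Theta(n)$ to $m=\Theta(n^2)$. By (L3), the factor $5m+1$ in Theorem~\ref{theorem:lottery} cannot be replaced by any function of $\tau$.

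Finally, we determine the tolerance announced in the introduction. Let $\varepsilon^*(n,\tau)$ be the minimum of $\varepsilon(x)$ over all fractional matchings $x$ of all instances that have at most $n$ vertices, at most $\tau$ ties, and no non-uniformly stable matching.

\begin{corollary} \label{corollary:tolerance}
For $n \ge 48$ and $9 \le \tau \le n^2$, we have $\varepsilon^*(n,\tau)=\Theta(1/(n\tau))$. Without a restriction on the number of ties, the minimum is $\Theta(n^{-3})$. Both statements remain true if only instances with $E_1=E$, or only instances with $E_2=E$, are allowed.
\end{corollary}
\begin{proof}
Theorem~\ref{theorem:existence} gives $\varepsilon^*(n,\tau) \ge 2/(n(16\tau+1))$. For the other direction, take $b := \lfloor n/12 \rfloor$ and $k := \min\{\lfloor n/24 \rfloor,\lfloor \sqrt{\tau/3+1} \rfloor\} \ge 2$. Then $\mathcal{I}$ has at most $n$ vertices and at most $\tau$ ties. Since $\sqrt{\tau} \le n$, we have $k=\Omega(\sqrt{\tau})$. By (L1), $\varepsilon^*(n,\tau) \le 1/(bk^2)=O(1/(n\tau))$. Every instance with at most $n$ vertices has at most $n^2$ ties, which gives the second statement. Neither bound depends on the partition $(E_1,E_2)$.
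\end{proof}

\end{document}
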